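# The exact cost of the projection regression depth median, with a threshold at √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median induced from the projection regression depth (PRD) is a high-breakdown regression estimator. It has so far been computed only by heuristics. We determine its worst-case cost, up to a constant factor in the exponent, for samples of bit length $L$ with $p$ parameters.

An exact median can be found in time $f(p)L^{O(p^2)}$. Our main result is that the quadratic exponent is necessary under the Exponential Time Hypothesis, although the depth of a single fit costs only $L^{O(p)}$. It remains necessary if one asks only for a point within distance $c\rho^*$ of a median, where $\rho^*$ is the minimum unfitness and $c<\sqrt2$. At $c=\sqrt2$ the cost drops to $f(p)L^{O(p)}$, and no larger $c$ lowers the order of this exponent. We also give a $(1+\varepsilon)$-approximation of cost $f(p)(L/\varepsilon)^{O(p)}$, in which both exponents have optimal order. Unconditionally, a PRD region can have $n^{\Omega(p^2)}$ connected components.

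## 1 Introduction

Depth notions supply regression with analogues of the univariate median. The two leading ones are the regression depth (RD) of Rousseeuw and Hubert (1999) and the projection regression depth (PRD) of Zuo (2018) (Z18). The latter is derived from the P-estimate of Maronna and Yohai (1993) (MY93).

Consider a sample $(x_i,y_i)$, $i=1,\dots,n$, for the model $y=w'\beta+e$, where $w=(1,x')'\in\mathbb R^p$. Write $r_i(\beta)=y_i-w_i'\beta$ and, for $u\neq0$,

$$g(\beta,u)=\operatorname*{Med}_{i:\,w_i'u\neq0}\frac{r_i(\beta)}{w_i'u},\qquad \mathrm{UF}(\beta)=\sup_{\|v\|=1}|g(\beta,v)|,\qquad \mathrm{PRD}(\beta)=\frac1{1+\mathrm{UF}(\beta)}.$$

The median of an even number of values is the average of the middle two. The definition in Z18 also divides the *unfitness* UF by the MAD of the responses. This factor does not depend on $\beta$ and we omit it, so UF is a distance in parameter space. A *median* is a minimizer $\beta^*$ of UF, and $\rho^*=\mathrm{UF}(\beta^*)$.

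Zuo (2019) (Z19) began the study of computation for the PRD and named the median as its final goal. Z19 treats the depth of one fit by enumerating $O(n^{p(p-1)})$ cones. For the median, it concludes that in high dimensions one must settle for approximation. The procedures of Z19 and Zuo (2020) combine random elemental fits with local search, and they carry no error bound.

Other robust estimators suggest a cost of $n^{O(p)}$. That much time suffices for:

- the RD median, by enumeration of elemental fits;
- least median of squares (Erickson et al. (2006)) and least trimmed squares (Mount et al. (2014));
- the Tukey median and the centre of the yolk, which is the location counterpart of $\beta^*$ (Chan et al. (2022)).

The known lower bounds for related problems are NP-hardness (Amenta et al. (2000), Bernholt (2006)) and parameterized hardness with exponents at most linear in $p$ (Giannopoulos et al. (2009), Chin et al. (2018)).

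We show that the PRD median is harder. In the table, $L$ is the bit length of the sample, $f$ denotes a computable function, and ETH is the hypothesis that 3-SAT has no subexponential algorithm.

| Required output | Achievable time | Impossible under ETH |
|---|---|---|
| A median, or a point within $c\rho^*$ of one, $c<\sqrt2$ | $f(p)L^{O(p^2)}$ | $f(p)L^{o(p^2)}$ |
| A point within $c\rho^*$ of a median, $c\ge\sqrt2$ | $f(p)L^{O(p)}$ | $f(p)L^{o(p)}$ |
| A fit with $\mathrm{UF}\le(1+\varepsilon)\rho^*$ | $f(p)(L/\varepsilon)^{O(p)}$ | $f(p)L^{o(p^2)}\varepsilon^{-o(p)}$; also $f(p)L^{o(p)}$ for fixed $\varepsilon$ |

The main result is the lower bound in the first row (Theorem 4.1). We know of no earlier estimator of a $p$-dimensional parameter that has been shown to need a quadratic exponent. The idea is that each coordinate of $\beta$ can store about $p$ digits, and a single direction $v$ can expose a conflict between any two of these $p^2$ digits.

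Section 2 gives the exact and approximate algorithms. Section 3 constructs the estimator that attains $\sqrt2$. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2 Computation of the PRD induced median

### 2.1 The computation problem

The data are rational, and we assume throughout:

**(A)** $p\ge2$, $n\ge2p$, and any $p$ of the $w_i$ are linearly independent.

The independence holds almost surely for carriers with a density. All samples built for the lower bounds will satisfy (A).

By Cramer's rule we can write down an integer $\Lambda\ge\max(100,p)$, with $\log\Lambda=L^{O(1)}$, such that $\|w_i\|,|y_i|\le\Lambda$ and

$$\|u\|\le\Lambda\max_{i\in I}|w_i'u|\quad\text{for all }u\text{ and all sets }I\text{ of }p\text{ indices}.\tag{1}$$

Part (i) of the next proposition is the device behind the bias bounds of MY93.

**Proposition 2.1.** (i) $\|\beta-\gamma\|\le\mathrm{UF}(\beta)+\mathrm{UF}(\gamma)$. (ii) $\mathrm{UF}(\beta)\le\Lambda\max_i|r_i(\beta)|$. (iii) The medians form a nonempty compact subset of the ball $\|\beta\|\le2\Lambda^2$.

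**Proof.** For $u=\gamma-\beta\ne0$ we have $g(\beta,u)-g(\gamma,u)=1$. Multiplying by $\|u\|$ gives (i).

For a unit vector $v$, (1) shows that at most $p-1$ indices have $|w_i'v|<1/\Lambda$. The others form a strict majority, which gives (ii).

UF is a supremum of continuous functions, so it is lower semicontinuous. Now (iii) follows from (i) and $\mathrm{UF}(0)\le\Lambda^2$. ∎

### 2.2 Exact computation

We use the following case of quantifier elimination (Basu et al. (2006), Theorem 14.16).

**(QE)** Consider a first-order formula over the reals with at most one free variable and at most two quantifier blocks, of sizes at most $k_1,k_2\ge1$. Suppose it involves $s$ integer polynomials of degree at most $D\ge2$ and bit size at most $\tau$. An equivalent quantifier-free formula can be computed in time $(sD)^{O(k_1k_2)}$ times a polynomial in the input length. Its polynomials have degree $D^{O(k_1k_2)}$ and bit size $\tau D^{O(k_1k_2)}$.

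**Theorem 2.1.** The value $\rho^*$ and a median can be computed exactly, as algebraic numbers, in time $f(p)L^{O(p^2)}$. Moreover, either $\rho^*=0$ or $\rho^*\ge\rho_0:=2^{-f(p)L}$.

**Proof.** Since $g$ is odd in $v$, we have $\mathrm{UF}(\beta)>\rho$ exactly when there exist $v,t_1,t_2$ such that $\|v\|=1$, the numbers $t_1,t_2$ are the two middle ratios, and $t_1+t_2>2\rho$. Being the middle ratios is a counting condition on the signs of $w_i'v$ and $r_i(\beta)-t_jw_i'v$. It has a formula of polynomial size.

So the set $\{\rho:\exists\beta\ \mathrm{UF}(\beta)\le\rho\}=[\rho^*,\infty)$ is defined by two blocks of size $O(p)$ and $O(n)$ quadratics. By (QE) we obtain $\rho^*$ as a root of a polynomial of degree $f(p)$ and bit size $f(p)L$. Cauchy's root bound gives the last assertion.

Next compute in the same way the least first coordinate of a median. Then compute the least second coordinate of a median with that first coordinate, and so on. Each number already found enters as one more existential variable, specified by its polynomial and an isolating interval. Over the $p$ rounds, degrees stay bounded by a function of $p$, and bit sizes by $L$ times such a function. ∎

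With $\beta$ fixed there is only one block. Hence "$\mathrm{UF}(\beta)>\rho$" can be decided for rational $\beta,\rho$ in time $n^{O(p)}$ times a polynomial in the input length.

### 2.3 Approximate computation

We want small relative changes of the residuals to cause a small relative change of UF. The obstacle is that the two middle ratios may nearly cancel. We first show that this matters in only one situation.

Let $J$ be a set of $p-1$ indices. The equations $r_i=0$, $i\in J$, define a line. Choose a direction vector $z_J$ of it with $\|z_J\|_\infty=1$. Each remaining hyperplane $r_i=0$ meets the line in one point. Let $m_J$ be the median of these points, and let $r_J$ be a rational affine function with $r_J(m_J+tz_J)=t$.

Call $\beta$ *special* if it has exactly $p-1$ zero residuals, say those in $J$. We then count $r_J(\beta)$ as one more residual of $\beta$. Note that

$$|g(\beta,z_J/\|z_J\|)|=\|\beta-m_J\|.\tag{2}$$

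**Lemma 2.1.** Let $t_1\le t_2$ be the middle ratios at $\beta$ along a unit vector $v$. Then $\max(|t_1|,|t_2|)\le4\,\mathrm{UF}(\beta)$, unless $\beta$ is special and $v$ is parallel to $z_J$.

**Proof.** Since $|t_1+t_2|\le2\,\mathrm{UF}(\beta)$, we may assume $t_1<0<t_2$. Then exactly half of the ratios are positive and none is zero. So $Z=\{i:w_i'v=0\}$ contains every index with a zero residual. By (A), a small change of direction can alter any $p-1$ of the denominators independently.

Suppose $r_i(\beta)\ne0$ for some $i\in Z$. A small change of direction then adds a single huge ratio, of either sign. This brings the median arbitrarily close to $t_2$ or to $t_1$, so $\max(|t_1|,t_2)\le\mathrm{UF}(\beta)$.

Otherwise $Z$ is exactly the set of zero residuals, and outside the excluded case $|Z|\le p-2$. Take $z\ne0$ orthogonal to $v$ and to all $w_i$, $i\in Z$. Scale it so that $|w_j'z|\le|w_j'v|$ for all $j\notin Z$, with $w_j'z=-w_j'v$ for at least one such $j$. Put $u=v+z$ and $Z_1=\{j\notin Z:w_j'u=0\}$.

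Then $\|u\|\ge1$, $Z_1\ne\emptyset$ and $|Z\cup Z_1|\le p-1$. Along $u$, every ratio outside $Z\cup Z_1$ keeps its sign and at least half its size. Perturbing $u$, we can make all ratios in $Z_1$ huge with a common sign of our choice, while $Z$ stays omitted.

If $Z_1$ contains a formerly negative index, choose the positive sign. A strict majority of the ratios are then at least $t_2/2-o(1)$, so $\mathrm{UF}(\beta)\ge t_2/2$. If not, the negative sign gives $\mathrm{UF}(\beta)\ge|t_1|/2$. Thus $\min(|t_1|,t_2)\le2\,\mathrm{UF}(\beta)$, and the bound on $|t_1+t_2|$ finishes the proof. ∎

**Lemma 2.2.** Let $\varepsilon<1$, and suppose $|r(\gamma)-r(\beta)|\le\varepsilon|r(\beta)|$ for every residual $r$ of $\beta$. Then

$$\mathrm{UF}(\gamma)\le(1+4\varepsilon)\mathrm{UF}(\beta),\qquad\|\gamma-\beta\|\le4\varepsilon\,\mathrm{UF}(\beta).$$

**Proof.** Along any direction, each order statistic $t$ of the ratios changes by at most $\varepsilon|t|$. Along the unit direction of $\gamma-\beta$, all ratios at $\beta$ have absolute value at least $\|\gamma-\beta\|/\varepsilon$. Both claims now follow from Lemma 2.1, or from (2) in the case it excludes. ∎

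The next lemma lets us replace very small residuals by zero.

**Lemma 2.3.** Suppose $\max_i|r_i(\beta)|\le2\Lambda^4$ and $\|\gamma-\beta\|\le\zeta^2$, where $0<\zeta\le\Lambda^{-4}$. Suppose also that $r_i(\beta)=0$ implies $r_i(\gamma)=0$. Then $\mathrm{UF}(\gamma)\le\mathrm{UF}(\beta)+\Lambda^{10}\zeta$.

**Proof.** Fix a unit vector $v$. Let $I$ be a set of $p$ indices containing all those with $|w_i'v|<1/\Lambda$. Let $T=\{i:0<|w_i'v|<\zeta\}\subset I$.

Define $u$ by prescribing $w_i'u$ on $I$. On $I\setminus T$ put $w_i'u=w_i'v$. On $T$ choose $0<|w_i'u|\le\zeta$ so that $r_i(\beta)/w_i'u\ge r_i(\gamma)/w_i'v$. This is possible if $r_i(\beta)\neq0$, and otherwise both ratios vanish.

By (1), $\|u-v\|\le2\Lambda\zeta$. Hence $|w_i'u|\ge1/(2\Lambda)$ outside $I$, and the same indices are omitted along $u$ and $v$. On $I\setminus T$ the two ratios differ by at most $\Lambda\zeta$. Outside $I$ they differ by at most $\Lambda^2\zeta^2+8\Lambda^8\zeta\le\Lambda^9\zeta$. Therefore

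$$g(\gamma,v)\le g(\beta,u)+\Lambda^9\zeta\le\frac{\mathrm{UF}(\beta)}{1-2\Lambda\zeta}+\Lambda^9\zeta\le\mathrm{UF}(\beta)+\Lambda^{10}\zeta,$$

where the last step uses $\mathrm{UF}(\beta)\le2\Lambda^5$. ∎

The algorithm uses elemental fits whose $p$ responses have been shifted. Geometric grids of this kind are familiar in shape fitting (Har-Peled (2007)). The choice of basis in the proof is the barycentric spanner of Awerbuch and Kleinberg (2008).

**Approximate algorithm AA-MED**

**Input:** a sample and a rational $\varepsilon\in(0,1/10]$. **Output:** a fit $\tilde\beta$.

(a) Put $\zeta=\varepsilon\rho_0\Lambda^{-10}$. Let $\Gamma$ consist of $0$ and all numbers with $\lceil\log_2(p/\varepsilon)\rceil+1$ significant binary digits and absolute value in $[\zeta^2/\Lambda,2\Lambda^5]$.

(b) A *basis* is a set of $p$ of the functions $r_i$, or a set $\{r_i:i\in J\}\cup\{r_J\}$. Let $\mathcal C$ be the set of points at which all functions of some basis take values in $\Gamma$.

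(c) If some $\gamma\in\mathcal C$ has $\mathrm{UF}(\gamma)=0$, return it. Otherwise compute by bisection a rational $U(\gamma)\in[\mathrm{UF}(\gamma),(1+\varepsilon)\mathrm{UF}(\gamma)]$ for each $\gamma\in\mathcal C$, and return a minimizer of $U$.

**Theorem 2.2.** AA-MED runs in time $f(p)(L/\varepsilon)^{O(p)}$, and $\mathrm{UF}(\tilde\beta)\le(1+7\varepsilon)\rho^*$. If $\rho^*>0$, then for every $\beta$ with $\|\beta\|\le10\Lambda^2$ there is a $\gamma\in\mathcal C$ with

$$\mathrm{UF}(\gamma)\le(1+5\varepsilon)\mathrm{UF}(\beta),\qquad\|\gamma-\beta\|\le5\varepsilon\,\mathrm{UF}(\beta).\tag{3}$$

**Proof.** We have $|\mathcal C|\le2n^p|\Gamma|^p$ and $|\Gamma|\le f(p)L^{O(1)}/\varepsilon$. The running time follows from the comment after Theorem 2.1.

A point outside $\mathcal C$ has at most $p-1$ zero residuals, counting $r_J$ if the point is special. It can therefore be moved while satisfying the hypothesis of Lemma 2.2, so its unfitness is positive. This settles the case $\rho^*=0$.

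Let $\rho^*>0$ and $\|\beta\|\le10\Lambda^2$. We may assume $\beta\notin\mathcal C$. Then $|r_i(\beta)|\le\Lambda^4$, and by (2), $|r_J(\beta)|\le\Lambda^5$ if $\beta$ is special.

Among the bases that consist of residuals of $\beta$ and include all its zero residuals, choose one maximizing

$$\frac{|\text{determinant of the gradients}|}{\text{product of the nonzero }|r(\beta)|\text{ in the basis}}.$$

Let $r$ be any other residual, and write $\nabla r=\sum_b\lambda_b\nabla b$ over the basis functions $b$. By Cramer's rule and maximality, $|\lambda_b\,b(\beta)|\le|r(\beta)|$.

Round each basis value to the number of digits in step (a), with relative error at most $\varepsilon/p$. Every residual then changes by a relative amount of at most $\varepsilon$, so Lemma 2.2 applies.

Next replace by zero the basis values of size below $\zeta^2/\Lambda$. This moves the point by at most $\zeta^2$, keeps zero residuals zero, and ends at some $\gamma\in\mathcal C$. Lemma 2.3 applies, and $\Lambda^{10}\zeta=\varepsilon\rho_0\le\varepsilon\,\mathrm{UF}(\beta)$. This proves (3).

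Taking $\beta=\beta^*$ gives $\mathrm{UF}(\tilde\beta)\le(1+\varepsilon)(1+5\varepsilon)\rho^*\le(1+7\varepsilon)\rho^*$. ∎

## 3 A faster estimator induced from the PRD

Proposition 2.1 places $\tilde\beta$ within about $2\rho^*$ of a median. We can do better by using all the candidates together.

**Theorem 3.1.** In time $f(p)L^{O(p)}$ one can compute a point $\hat\beta$ such that

$$\|\hat\beta-\beta\|\le\sqrt2\,\mathrm{UF}(\beta)\quad\text{for every }\beta\in\mathbb R^p.\tag{4}$$

In particular, $\hat\beta$ is within $\sqrt2\rho^*$ of every median.

**Proof.** Run AA-MED with $\varepsilon=1/(100p)$. If $\rho^*=0$, its output satisfies (4) by Proposition 2.1(i). Otherwise, the balls with centres $\gamma\in\mathcal C$ and radii $U(\gamma)$ intersect pairwise. By a theorem of Grünbaum (1959), they have a common point once their radii are multiplied by $\kappa_p=\sqrt{2p/(p+1)}$.

For completeness we recall why. Let $b$ minimize $\max_\gamma\|b-\gamma\|/U(\gamma)$, and suppose the minimum $\lambda$ exceeds $1$. By optimality and Carathéodory's theorem, there is a convex combination $\sum\alpha_iv_i=0$ of at most $p+1$ unit vectors $v_i=(\gamma_i-b)/(\lambda U_i)$, where $U_i=U(\gamma_i)$. We have

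$$\lambda^2(U_i-U_j)^2+2\lambda^2U_iU_j(1-v_i'v_j)=\|\gamma_i-\gamma_j\|^2\le(U_i+U_j)^2,$$

so $1-v_i'v_j\le2/\lambda^2$. Hence

$$1=\sum_{i\ne j}\alpha_i\alpha_j(1-v_i'v_j)\le\frac2{\lambda^2}\cdot\frac p{p+1},$$

that is, $\lambda\le\kappa_p$.

Search a grid of mesh $\varepsilon U(\tilde\beta)/p$ in the cube of half-side $2U(\tilde\beta)$ around $\tilde\beta$. It contains a point $\hat\beta$ with $\|\hat\beta-\gamma\|\le(\kappa_p+\varepsilon)U(\gamma)$ for all $\gamma\in\mathcal C$. For $\|\beta\|\le10\Lambda^2$, (3) gives

$$\|\hat\beta-\beta\|\le\big[(\kappa_p+\varepsilon)(1+\varepsilon)(1+5\varepsilon)+5\varepsilon\big]\mathrm{UF}(\beta)\le(\kappa_p+15\varepsilon)\mathrm{UF}(\beta).$$

This implies (4), because $\sqrt2-\kappa_p\ge0.47/p$.

Taking $\beta=0$ shows $\|\hat\beta\|\le\sqrt2\Lambda^2$. For $\|\beta\|>10\Lambda^2$ we thus have $\|\hat\beta-\beta\|\le1.15\|\beta\|$, while $\mathrm{UF}(\beta)\ge0.9\|\beta\|$ by Proposition 2.1. So (4) holds there too. ∎

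**Remark 3.1.** Take $\beta$ in (4) to be the true parameter. Any bound on its unfitness, with or without contamination, then bounds the error of $\hat\beta$. The factor is $\sqrt2$, whereas the same argument gives $2$ for the median itself.

## 4 Lower bounds

### 4.1 Counting votes

Given $\beta$ and $u\neq0$, let observation $i$ cast the *vote* $\operatorname{sgn}r_i(\beta+u)\cdot\operatorname{sgn}(w_i'u)$. Let $N(\beta,u)$ be the sum of the votes. When $w_i'u\neq0$, the vote is the sign of $r_i(\beta)/w_i'u-1$. This gives two rules.

**(V1)** If $N(\beta,u)>0$, then $\mathrm{UF}(\beta)\ge\|u\|$.

**(V2)** If $N(\beta,u)<0$ on the whole boundary of a compact convex neighbourhood $\mathcal U$ of $0$, then $\mathrm{UF}(\beta)\le\max_{u\in\mathcal U}\|u\|$.

Dividing a pair $(w_i,y_i)$ by a nonzero number changes no ratio. We may therefore use arbitrary vectors $w_i$ with nonzero first coordinate, and restore the intercept at the end.

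A rational number is *short* if its bit length is polynomial in the size of the input. All small parameters below can be chosen short, in polynomial time, by Cramer's rule. We also use the following perturbation.

**(P)** Given a list of short vectors in $\mathbb R^p$, add $\delta(1,i,\dots,i^{p-1})'$ to the $i$th one. For all $\delta>0$ below a short positive bound, any $p$ of the new vectors are independent, and all first coordinates are nonzero.

Indeed, each determinant and each first coordinate is a polynomial in $\delta$ with short coefficients and nonzero leading coefficient. Cauchy's bound keeps its nonzero roots away from $0$.

The source of the constant $\sqrt2$ is the next lemma. It makes all the points $ae_1,\dots,ae_k$ good fits at once, where $e_j$ are the coordinate vectors.

**Lemma 4.1.** Let $k\ge2$ and $0<a<\sqrt2$. There are rationals $h\in(0,1)$ and $\theta_0>0$, and a finite list of rational pairs $(w,y)\in\mathbb R^k\times\mathbb R$, with the following property. For each $j$ and each $u$ with $h\le\|u\|\le1$, more than half of the pairs have $y-w'(ae_j+u)$ and $w'u$ of opposite signs and of absolute value at least $\theta_0$.

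**Proof.** Choose $a/\sqrt2<h_1<h<1$. The function $\psi(v)=a(\max_jv_j+\min_jv_j)/2$ is odd and continuous. On the unit sphere, $\psi(v)-av_j\le a/\sqrt2$ for every $j$. By uniform approximation there is an odd polynomial $P$ with $P(v)-av_j\le h_1$ on the sphere.

Let $w$ be standard normal in $\mathbb R^k$, and let $\Phi$ be the standard normal distribution function. For a unit vector $v$,

$$E\big[e^{t'w-\|t\|^2/2}\operatorname{sgn}(w'v)\big]=2\Phi(t'v)-1.$$

All odd Taylor coefficients of $2\Phi-1$ are nonzero. Comparing coefficients in $t$ shows that every odd monomial in $v$ equals $E[H(w)\operatorname{sgn}(w'v)]$ for some polynomial $H$. Choose $H$ so that this expectation is $\sqrt{2/\pi}\,P(v)$.

Given $w$, let $y$ be uniform on $[H(w)-R,H(w)+R]$. Then $R\,E[\operatorname{sgn}(y-w'\gamma)\mid w]$ is $H(w)-w'\gamma$ truncated to $[-R,R]$. As $R\to\infty$, uniformly for $\|\gamma\|\le3$ and $\|v\|=1$,

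$$R\,E[\operatorname{sgn}(y-w'\gamma)\operatorname{sgn}(w'v)]\to\sqrt{2/\pi}\,\big(P(v)-\gamma'v\big).$$

For $\gamma=ae_j+u$ and $v=u/\|u\|$, the limit is at most $\sqrt{2/\pi}\,(h_1-h)<0$. So for a fixed large $R$, the probability of opposite signs exceeds $1/2$ by a constant, uniformly in $(j,u)$.

These events form a VC class. Hence some finite sample has a strict majority of opposite signs for every $(j,u)$. Compactness provides a uniform margin, half of which survives rational approximation. ∎

Below, $k$ and $a$ are constants, so this list is a fixed object.

### 4.2 Samples with prescribed deep fits

Let $\eta\in(0,1/10]$ be rational. An *interval system* has variables $s\in[-5,5]^k$, $\xi\in[0,1]^d$ and $z\in[0,1]^m$, and finitely many constraints $\ell_\nu(s,\xi,z)\in S_\nu$. We require that:

- $\ell_\nu$ is a rational affine function whose coefficients, including the constant, have absolute sum at most $1$;
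- $S_\nu\subset[-1,1]$ is a union of $n_\nu\ge1$ closed rational intervals, possibly single points, at mutual distance at least $6\eta$.

A pair $(s,\xi)$ is *covered* if some $z$ satisfies all constraints. It is *free* if for every $z$ some $\ell_\nu$ is at distance at least $4\eta$ from $S_\nu$.

**Proposition 4.1.** Fix $k\ge2$ and a rational $a\in(0,\sqrt2)$. From an interval system one can construct in polynomial time a number $\mu>0$ and a sample satisfying (A), with $p=1+k+d+m$, that has the following property.

Write $\beta=(\beta_0,s,\mu\xi,\mu z)$, and let $\bar\xi$ be the point of $[0,1]^d$ nearest to $\xi$. Suppose $(ae_j,\xi^\circ)$ is free and $\xi^\circ\in[\eta,1-\eta]^d$. Then:

(i) the point $\beta^\circ=(0,ae_j,\mu\xi^\circ,\tfrac\mu2\mathbf 1)$ has $\mathrm{UF}(\beta^\circ)\le1$;

(ii) if $\mathrm{UF}(\beta)\le1+\eta/50$, then $\|\beta\|\le4$ and $(s,\bar\xi)$ is not covered.

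**Proof.** Call the $\beta_0$-axis vertical. We arrange that a nearly vertical step of length about $1$ receives a fixed number of positive votes, and loses votes for each constraint that its endpoint violates. The balance will be positive only if no constraint is violated.

*Step 1: the sample.* Let $B_0$ be the length of the list in Lemma 4.1. Put

$$B=4pB_0,\qquad Q=B+4p,\qquad G=2\sum n_\nu,\qquad K=\sum(n_\nu-1),$$

$$M_0=Q(G+1),\qquad W=M_0+QK+Q/2,\qquad M=W+Q.$$

Choose $\mu\le\eta/100$ with $5p\mu^2\le\min(1-h^2,\eta/40)$.

For $u\in\mathbb R^p$, let $\bar u\in\mathbb R^D$ consist of its second and third blocks, where $D=k+d$. Put $c_l=(1,l,\dots,l^{D-1})'/(DW^D)$ for $l=1,\dots,W$. Any $D$ of these vectors are independent. So we can choose $\omega\in(0,1)$ such that

$$\|\bar u\|\ge\mu\eta\ \Longrightarrow\ |c_l'\bar u|\ge4\omega\ \text{ for all but at most }D-1\text{ values of }l.\tag{5}$$

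Put $\theta=\min(\theta_0,\mu\eta/10,\omega/(10p))$.

A *slab* $\{A_1\le w'\beta\le A_2\}$ stands for the two observations $(w,A_1)$ and $(w,A_2)$. The sample has five parts.

- **Base:** $4p$ copies of the list in Lemma 4.1, acting on the block $s$.
- **Pin:** $M_0$ copies of the slab $|\beta_0|\le\mu$.
- **Walls:** for each coordinate of the blocks $\mu\xi$ and $\mu z$, $M$ copies of the slab that confines it to $[0,\mu]$.
- **Gates:** each interval $[b_1,b_2]$ of each $S_\nu$ gives two functions, $\varphi=\ell_\nu-b_1+2\eta$ and $\varphi=b_2+2\eta-\ell_\nu$. For each of these $G$ functions take $Q$ copies of the slab $|\beta_0-\varphi(s,\xi,z)/10|\le1$.
- **Wedges:** for each $l\le W$, the two observations with $y=20$ and $w'u=\omega u_0\pm c_l'\bar u$.

Apply (P) first to the vectors $w$ of the slabs. Different copies count as different slabs, and the two observations of one slab keep a common $w$. After this there is a short $\kappa>0$ such that, for every $u\ne0$, at most $p-1$ slabs have $|w'u|<\kappa\|u\|$. Call these slabs *exceptional* for $u$.

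Now apply (P) to all observations, moving each $w$ by less than $\kappa$. Then (A) holds, and the two observations of a non-exceptional slab have the same sign of $w'u$. Keep the total movement of each $w$ below $\theta/10$.

*Step 2: how the parts vote.* Write $\gamma=\beta+u$. We will always have $\|\gamma\|\le7$ and $\|u\|\le3$. So a value $r(\gamma)$ or $w'u$ of size at least $\theta$ before the perturbation keeps its sign after it.

Call $\gamma$ *$t$-inside* a slab if $A_1+t\le w'\gamma\le A_2-t$. Call it *$t$-outside* if $w'\gamma$ is at distance at least $t$ from $[A_1,A_2]$. Both notions use the unperturbed $w$.

**(F1)** If $\gamma$ is $\theta$-inside a non-exceptional slab, the slab votes $0$.

**(F2)** Let $\beta$ be $2\theta$-inside a slab. If $\gamma$ is not $\theta$-inside, the slab votes at most $0$. If $\gamma$ is $\theta$-outside, it votes $-2$.

To see (F2), note that $|w'u|\ge\theta$, and the boundary from which the step moves away votes $-1$. In the second case the crossed boundary does too.

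Wedge residuals are always positive. By (5) we obtain:

**(F3)** If $\|\bar u\|\ge\mu\eta$ and $|u_0|\le2$, all but at most $D-1$ wedges vote $0$. The wedges' total then lies in $[-2p,2p]$.

*Step 3: proof of (i).* Let $\beta=\beta^\circ$ and $\|u\|=1$. By (V2) it suffices to show $N<0$. We have $|\varphi|<7$ whenever all variables lie in $[-5,5]$, so $\beta^\circ$ is $2\theta$-inside every slab. By (F1) and (F2), the slabs vote in total at most

$$2(p-1)-2\cdot\#\{\text{slabs, with multiplicity, that }\gamma\text{ is }\theta\text{-outside}\}.$$

The base votes at most $B$, and the wedges at most $2W$.

If $\gamma$ is $\theta$-outside a wall, then $N\le2p-2M+2W+B<0$. From now on assume it is not. Every coordinate of $u$ in the last two blocks then has size at most $2\mu$. There are three cases.

*Case 1: $\|\bar u\|\ge\mu\eta$.* If $|u_0|\ge2\mu$, then $\gamma$ is $\theta$-outside the pin, and (F3) gives $N\le4p-2M_0+B<0$. Otherwise the $s$-block of $u$ has squared length at least $1-4p\mu^2\ge h^2$. The base then votes at most $-4p$, so $N\le2(p-1)+2p-4p<0$.

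In the other two cases $\|\bar u\|<\mu\eta$. Then $|u_0|\ge1-5p\mu^2\ge1-\eta/40$, and $\gamma$ is $\theta$-outside the pin.

*Case 2: $u_0<0$.* One observation of each wedge has $w'u\le\omega u_0\le-\theta$. So each wedge votes at most $0$, and $N\le2p-2M_0+B<0$.

*Case 3: $u_0>0$.* The variables $(s,\xi,z)$ of $\gamma$ are within $\eta$, in the maximum norm, of a point $(ae_j,\xi^\circ,z_1)$ with $z_1\in[0,1]^m$. By freeness, some $\ell_\nu(\gamma)$ is at distance at least $3\eta$ from $S_\nu$. For this $\nu$, each of the $n_\nu$ intervals has a function with $\varphi(\gamma)\le-\eta$. For every other $\nu$ at least $n_\nu-1$ intervals do, since they are $6\eta$ apart.

For these $K+1$ or more functions, $\gamma_0-\varphi/10\ge1-\eta/40+\eta/10>1+\theta$. Hence

$$N\le2p-2M_0-2Q(K+1)+2W+B=2p-Q+B<0.$$

*Step 4: proof of (ii).* Let $\mathrm{UF}(\beta)\le1+\eta/50$. By (i) and Proposition 2.1(i), $\|\beta\|\le4$.

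Suppose first that $\beta$ is $3\theta$-outside the pin or a wall. Let $u$ have $s$-block $2e_1$. Let every other coordinate of $u$ be $\pm2\theta$, directed toward the midpoint of that coordinate's slab.

In each pin or wall slab, the boundary farther from $\beta$ votes $+1$, so the slab votes at least $0$. The slab that $\beta$ is outside votes $2$, and it has at least $M_0$ copies. With (F3),

$$N\ge2M_0-2QG-2p-B>0.$$

Then (V1) gives $\mathrm{UF}(\beta)\ge2$, a contradiction.

So $\beta$ is within $3\theta$ of the pin and of all walls. Suppose $(s,\bar\xi)$ is covered, with witness $z_1$. Start from the point $(1+\eta/20,s,\mu\bar\xi,\mu z_1)$. Move each coordinate of its last two blocks by at most $\theta$ to obtain a point $\gamma$ that is $\theta$-inside all walls. For $u=\gamma-\beta$ we have

$$u_0\ge1+\eta/20-2\mu>1+\eta/50,\qquad\|\bar u\|\le4p\theta\le0.4\,\omega.$$

Every wedge therefore votes $2$.

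Each $\ell_\nu(\gamma)$ is within $\eta$ of an interval of $S_\nu$. Both functions of that interval, and one function of each other interval, have $\varphi(\gamma)\ge\eta$. So $\gamma$ is $\theta$-inside the gates of all but at most $K$ functions. By (F1),

$$N\ge2W-2M_0-2QK-2p-B=Q-2p-B>0.$$

Now (V1) gives $\mathrm{UF}(\beta)\ge u_0>1+\eta/50$, again a contradiction. ∎

### 4.3 Below the threshold

We use the theorem of Chen et al. (2006): under ETH, no algorithm decides in time $f(t)q^{o(t)}$ whether a graph on $q$ vertices has a clique of size $t$. By adding universal vertices we may take $t=d^2$.

**Theorem 4.1.** Fix $c\in[0,\sqrt2)$, and consider samples satisfying (A).

(i) Under ETH, no algorithm finds a point within $c\rho^*$ of some median in time $f(p)L^{o(p^2)}$.

(ii) Under ETH, no algorithm finds, given $\varepsilon$, a fit with $\mathrm{UF}\le(1+\varepsilon)\rho^*$ in time $f(p)L^{o(p^2)}\varepsilon^{-o(p)}$.

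(iii) If the task in (i) can be solved in polynomial time with an NP oracle, then $\Sigma_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$, so the polynomial hierarchy collapses.

**Proof.** Fix rationals $c<c_1<a<\sqrt2$ and an integer $k\ge2$ with $a(1-1/k)>c_1$. Write $\bar s$ for the mean of the coordinates of $s$.

*Step 1: storing $d^2$ digits in $d$ numbers.* Let $q\ge d\ge2$. An *instance* is a list of forbidden pairs of triples $(j,l,\sigma)$, where $1\le j,l\le d$ and $0\le\sigma<q$. An array $\alpha\in\{0,\dots,q-1\}^{d\times d}$ *matches* a triple if $\alpha_{jl}=\sigma$. It is a *solution* if it does not match both triples of any forbidden pair.

Finding a clique of size $d^2$ is such an instance: forbid any two distinct positions from holding equal or non-adjacent vertices. Entries can also be fixed in advance, by forbidding a triple paired with itself.

Give each array the cube

$$\prod_{j=1}^d\Big[\sum_l\alpha_{jl}q^{-l},\ \sum_l\alpha_{jl}q^{-l}+q^{-d}\Big].$$

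These cubes tile $[0,1]^d$.

A *reader* has $3d+2$ auxiliary variables: bits $b_j$ and $\tilde b_l$, digits $\sigma_1,\dots,\sigma_d,\sigma\in\{0,\dots,q-1\}$, and a real $t\in[0,1]$. Besides integrality, its constraints are

$$\sum_jb_j=\sum_l\tilde b_l=1,\qquad|\xi_j-t|\le1-b_j,$$

$$t-\sum_l\sigma_lq^{-l}\in[0,q^{-d}],\qquad|\sigma_l-\sigma|\le q(1-\tilde b_l).$$

Thus the reader selects a coordinate $j$, expands $\xi_j$ in base $q$, and copies digit $l$ into $\sigma$. The triple $(j,l,\sigma)$ is encoded by the linear form

$$\chi=\sigma+q\sum_ll\,\tilde b_l+q(d+1)\sum_jj\,b_j,\qquad0\le\chi<X:=q(d+1)^2.$$

*Step 2: combining $k$ instances.* For each instance $i\le k$, take two readers with codes $\chi_1,\chi_2$, and a bit $o_i$. Impose

$$\chi_1+X\chi_2+X^2o_i\in\{\text{codes of the pairs forbidden in instance }i\}\cup[X^2,2X^2],$$

$$s_i-\bar s+10o_i\in[-10,c_1+10].$$

Together these say that either the readers find a forbidden pair, or $s_i-\bar s\le c_1$.

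Rescale the auxiliary variables to $[0,1]$, and divide the constraints by a number of size $q^{O(1)}$. This gives an interval system of size $q^{O(1)}$ with $m=O(d)$. For a suitable $\eta=q^{-d-O(1)}$ it has two properties.

**(a)** If $(s,\xi)$ is not covered, then for some $i$ we have $s_i-\bar s>c_1$, and every cube containing $\xi$ belongs to a solution of instance $i$.

Otherwise, for each $i$ we could either set $o_i=1$ or let the readers exhibit a forbidden pair.

**(b)** If $\xi^\circ$ is the centre of the cube of a solution of instance $i$, then $(ae_i,\xi^\circ)$ is free.

To prove (b), suppose all constraints hold up to an error of $4\eta$. Undo the scaling and round the integer variables. All constraints now hold up to an error of $\eta q^{O(1)}$. Choose $\eta$ so that this is less than $\min(q^{-d}/4,\ a(1-1/k)-c_1)$.

Then $o_i=0$, and the constraints with integer coefficients and only integer variables hold exactly. For the coordinate $j$ selected by a reader, $\xi_j^\circ-\sum_l\sigma_lq^{-l}$ lies strictly between $-q^{-d}/2$ and $3q^{-d}/2$. It is an odd multiple of $q^{-d}/2$, so the $\sigma_l$ are the true digits. The two readers have therefore found a forbidden pair in a solution, which is impossible.

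Proposition 4.1 now gives a sample with $p=\Theta(d)$ and $L=q^{O(1)}$. The implied constants depend only on $c$.

*Step 3: discarding one instance.* Suppose at least one of the $k$ instances is solvable. By (b), $\rho^*\le1$. An algorithm for the task in (i) therefore yields, after rounding, a rational point within $c_1$ of some median $\beta^*$. Let $i_0$ index the smallest coordinate in the $s$-block of that point.

The functional $s\mapsto s_{i_0}-\bar s$ has norm at most $1$ and is nonpositive at that point. So it is at most $c_1$ at $\beta^*$. By Proposition 4.1(ii) and (a), some solvable instance $i$ has $s_i-\bar s>c_1$ at $\beta^*$. Hence $i\ne i_0$, and discarding instance $i_0$ leaves a solvable one.

*Step 4: proof of (i).* We prune prefixes, in the manner of Ogiwara and Watanabe (1991). Fill in the array of the clique instance one entry at a time, keeping at most $k-1$ partial arrays. Extend each of them in all $q$ ways. Then apply Step 3 to groups of $k$ until at most $k-1$ remain.

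If a clique exists, some retained partial array always extends to one. At the end, check the survivors directly. This takes at most $kqd^2$ calls. A running time of $f(p)L^{o(p^2)}$ would thus decide the clique problem in time $f_1(d)q^{o(d^2)}$, contradicting ETH.

*Step 5: proof of (ii).* Use $k$ copies of the clique instance, and take $\varepsilon=\eta/50=q^{-d-O(1)}$. If a clique exists, Proposition 4.1(ii) and (a) show that the digits of $\bar\xi$ at the output form one. This can be checked directly. Since $L^{o(p^2)}\varepsilon^{-o(p)}=q^{o(d^2)}$, ETH would fail.

*Step 6: proof of (iii).* Given a 3-CNF formula $\Psi(\alpha,b)$, it is $\Sigma_2^{\mathrm P}$-complete to decide whether some $\alpha\in\{0,1\}^d$ makes $\Psi(\alpha,\cdot)$ unsatisfiable (Stockmeyer (1976)). Call such an $\alpha$ a solution, and give each $\alpha$ the cube $\prod_j[\alpha_j/2,(\alpha_j+1)/2]$.

In Step 2, replace the readers of instance $i$ by bits $b$ and bits $\sigma_j$ with $\xi_j-\sigma_j/2\in[0,1/2]$. Replace the code constraint by one constraint per clause of $\Psi_i(\sigma,b)$: the number of true literals plus $o_i$ lies in $[1,4]$.

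Properties (a) and (b) hold by the same arguments, now with $\eta$ inverse polynomial. Steps 3 and 4 leave at most $k-1$ assignments $\alpha$, and one of them is a solution if any exists. The NP oracle checks each of them. ∎

**Corollary 4.1.** For arbitrarily large $p$, and for each such $p$ arbitrarily large $n$, there are samples satisfying (A) for which $\{\beta:\mathrm{UF}(\beta)\le1\}$ has $n^{\Omega(p^2)}$ connected components.

**Proof.** Let $q\ge\max(4,d)$ be even, and use $k$ copies of the instance that forbids all odd digits. It has $(q/2)^{d^2}$ solutions, whose closed cubes are disjoint. By Proposition 4.1, (a) and (b), the continuous map $\beta\mapsto\bar\xi$ sends the region into the union of these cubes and reaches each of them. Finally, $q\le n\le q^{O(1)}$ and $p=\Theta(d)$. ∎

**Remarks 4.1.**

(I) Z19 justifies its search over a simplex by the convexity of the depth regions. This rests on Z18, where the directional functional is assumed to be quasi-convex in $\beta$. Corollary 4.1 shows that for the sample median of ratios the regions need not even be connected.

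(II) The samples used for Theorem 4.1(i) and (ii) have $L=n^{O(1)}$. The quadratic exponent is therefore an exponent of the sample size, and is not caused by long numbers.

### 4.4 Above the threshold

Under ETH, no algorithm decides in time $f(p)L^{o(p)}$ whether $p$ of $m$ given distinct integers sum to zero (Pătraşcu and Williams (2010)). We combine this with the modified moment curve of Erickson (1999).

**Theorem 4.2.** Fix an integer $c\ge1$. Under ETH, no algorithm running in time $f(p)L^{o(p)}$ on samples satisfying (A) finds a point within $c\rho^*$ of a median, or a fit with $\mathrm{UF}\le c\rho^*$.

**Proof.** Let $t_1,\dots,t_m$ be the integers, with $m\ge2p$. For $\gamma=(\gamma_0,\xi)\in\mathbb R\times\mathbb R^{p-1}$ put

$$a_i(\gamma)=\gamma_0t_i^p+\sum_{j=0}^{p-2}\xi_jt_i^j.$$

The determinant of $p$ of these forms is, up to sign, a Vandermonde determinant times the sum of the corresponding $t_i$. Hence there is a short $\kappa\in(0,1)$ such that, for $u\ne0$, the number of $i$ with $|a_i(u)|<\kappa\|u\|$ is

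- at most $p-2$ if $u_0=0$;
- at most $p-1$ for every $u$, if no $p$ of the integers sum to zero.

Put

$$Q=p+1,\quad A=(2\max|t_i|)^p,\quad\lambda=\frac1{4(c+2)},\quad R=\frac{4A}\kappa,\quad\delta=\frac{\kappa\lambda}{4Q}.$$

Take observations with residuals $a_i(\gamma)+l\delta(\gamma_0-1)$, for $i\le m$ and $1\le l\le Q$. Add $m_0=Q(m-2p)+2p+1$ observations with residual $\gamma_0-1$. Then $n=2Q(m-p+1)-1$.

Let $\mathcal U=\{|u_0|\le\lambda,\ \|u_\xi\|\le R\}$. We find a point $\gamma^\circ$ such that, for each $u\in\partial\mathcal U$, at least $Q(m-p+1)$ observations, a strict majority, satisfy

$$|w'u|\ge|r(\gamma^\circ)|+\delta\lambda/2.\tag{6}$$

*If there is no zero sum,* take $\gamma^\circ=0$. Since $\|u\|\ge\lambda$, at least $m-p+1$ indices have $|a_i(u)|\ge\kappa\lambda$. Their observations have $|w'u|\ge3\kappa\lambda/4$ and $|r(0)|\le\kappa\lambda/4$.

*If there is a zero sum,* let $\gamma^\circ$ hold the coefficients of the monic polynomial with those $p$ roots. Its coefficient of degree $p-1$ vanishes, as required. Then $\gamma_0^\circ=1$, $\|\gamma^\circ\|\le A$, and all residuals have size at most $A$.

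When $\|u_\xi\|=R$, at least $Q(m-p+2)$ observations have $|w'u|\ge4A-A-1\ge2A$, so they satisfy (6).

When $|u_0|=\lambda$, the last $m_0$ observations satisfy (6). For each root $t_i$, the $Q$ residuals vanish, and the values $a_i(u)+l\delta u_0$ are $\delta\lambda$ apart. So all but at most one of these $Q$ observations satisfy (6). The count is $m_0+p(Q-1)=Q(m-p+1)$.

Apply (P), moving each $w$ by less than $\delta\lambda/(4(R+A+1))$. Every observation satisfying (6) still votes $-1$. Finally, rescale the first parameter to $\beta_0=T\gamma_0$, where $T=R/\lambda$.

By (V2), the image $\beta^\circ$ of $\gamma^\circ$ has $\mathrm{UF}(\beta^\circ)\le\sqrt2R$. By Proposition 2.1(i), either kind of output lies within $(c+2)\sqrt2R<T/2$ of $\beta^\circ$. The first coordinate of $\beta^\circ$ is $T$ if a zero sum exists and $0$ otherwise. So the output decides the problem. ∎

## 5 Concluding remarks

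The PRD median can be computed exactly in polynomial time in every fixed dimension. Under ETH the exponent has order $p^2$, against order $p$ for the RD median. This makes precise, in the worst case, the view of Z19 that the PRD median is the more expensive of the two.

Finding a point within $c\rho^*$ of a median is equally expensive for every $c<\sqrt2$. At $c=\sqrt2$ the exponent has order $p$, and the resulting estimator satisfies the error bound (4) on every sample obeying (A).

These results concern worst-case exponents. The factors $f(p)$ in our algorithms are large, and the hard samples contain many nearly coincident design points. They are therefore compatible with the good performance of heuristics that Z19 reports on simulated data.
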